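\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}_0}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\newcommand{\kb}{\bar\kappa}

\title{Posterior Contraction for B-MASTER: A Counterexample and an Elementary Proof of the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Motivation:} B-MASTER estimates a $P\times Q$ regression matrix from $N$ observations under a combined $\ell_1$--$\ell_2$ shrinkage prior. The main theorem of Das, Dey, Peterson and Chakraborty states that its posterior contracts at rate $\sqrt{s\log(PQ)/N}$ around a truth with $s$ nonzero entries. We set out to simplify the proof.

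\noindent\textbf{Results:} The theorem is false as stated, so it cannot be proved at full strength. Its hypotheses do not even imply consistency. We show that its conclusion forces $PQ=o(s\log(PQ))$, and we prove the conclusion throughout that range when the Gram matrix is well conditioned. For such designs the posterior is consistent exactly when $PQ=o(N)$, and its rate is then $\sqrt{PQ/N}$ for every true matrix. Both bounds come from one change-of-variables inequality, applied to five rescalings. No tests, sieves, entropy bounds or general contraction theorems are used.

\noindent\textbf{Supplementary information:} Complete proofs follow the Discussion.
\end{abstract}

\section{Introduction}
Studies linking the microbiome to the metabolome regress many responses on many predictors. For this task \citet{Das} proposed B-MASTER, whose prior shrinks both the entries and the rows of the coefficient matrix. Their Theorem~1 asserts that the posterior concentrates at the rate associated with sparse estimation. Their argument follows \citet{GGV}: it combines a prior mass bound, tests and a sieve with a separate Laplace approximation for the error variances.

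Earlier work gives reason to doubt such a rate. In the normal means problem, \citet[Theorem~7]{CSV} showed that the posterior under a Laplace prior contracts more slowly than its mode. \citet[Theorem~4.2]{BDPP} proved suboptimality when the global scale has a hyperprior, by comparing a small ball with a larger one in the manner of \citet{Castillo08}. These two papers are the closest precedents for our negative result, and the underlying phenomenon is their discovery. On the positive side, \citet{Ghosal99} and \citet{Bontemps} studied regression in growing dimension under locally flat priors. \citet{Armagan} obtained consistency for Laplace priors with $o(N)$ coefficients, assuming a known variance, a prescribed scale and a bounded sparse truth. None of these statements covers B-MASTER, which has a group penalty, two random penalty parameters and $Q$ unknown variances that enter the prior.

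We analyse the B-MASTER posterior directly and obtain (i) a lower bound on its spread under the original assumptions, which refutes the claimed theorem; (ii) a matching upper bound for well-conditioned designs, with no restriction on the size of the coefficients; and (iii) for those designs, a necessary and sufficient condition for the claimed conclusion. The method is to observe that an event has probability at most $1/K$ if some rescaling multiplies its mass by $K$. This is the familiar mapping argument of statistical mechanics, which goes back to \citet{Peierls}. Tests and entropy were also avoided, by other means and for other priors, by \citet{CSV}.

Section~\ref{sec:model} describes the model and prior. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their consequences. The posterior density is given in Supplement Section~\ref{sec:post} and the proofs in Supplement Section~\ref{sec:proofs}.

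\section{B-MASTER}\label{sec:model}
\subsection{Model}
We observe $Y=XB_0+E$, where $X\in\R^{N\times P}$ is deterministic and $B_0\in\R^{P\times Q}$ has $s$ nonzero entries. The columns $e_q\sim N(0,\sigma_{0q}^2I_N)$ of $E$ are independent. All these quantities may vary with $N$. Put
\[
d=PQ,\qquad G=X^\top X/N,\qquad \delta_N=\sqrt{s\log d/N}.
\]
We take $s\ge1$ and $d\ge2$, so that $\delta_N>0$. The fitted model has the same form, with unknown $B=(\beta_{pq})$ and unknown variances $\sigma_q^2$.

\subsection{Prior Formulation}
Write $t_q=\sigma_q^{-2}$ and $\theta=(t_1,\dots,t_Q,\lambda_1,\lambda_2)$. Given $\theta$, the prior density of $B$ is $Z_\theta^{-1}e^{-J_\theta(B)}$, where
\begin{equation}\label{eq:J}
J_\theta(B)=\frac{\lambda_1}{2}\sum_{p,q}t_q|\beta_{pq}|
+\lambda_2\sum_p\Big(\frac12\sum_q t_q\beta_{pq}^2\Big)^{1/2},
\qquad Z_\theta=\int e^{-J_\theta(B)}\,dB.
\end{equation}
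The function $J_\theta$ is a norm on $\R^{P\times Q}$, and it is nondecreasing in each coordinate of $\theta$.

\section{Theoretical properties}\label{sec:theory}
We keep the assumptions of \citet{Das} and their numbering. Their (A4) concerns a different model.
\begin{itemize}
\item[(A1)] There are constants $\kappa,\kb>0$ and a nonnegative sequence $s'=o(N)$ such that $\|G\|_{\rm op}\le\kb$, and $\|X\Delta\|_F^2\ge\kappa N\|\Delta\|_F^2$ for every $\Delta\in\R^{P\times Q}$ with at most $s+s'$ nonzero entries.
\item[(A2)] $s\log d=o(N)$.
\item[(A3)] $\slo\le\sigma_{0q}\le\shi$ for all $q$, where $\slo,\shi$ are positive constants.
\item[(A5)] $B\mid\theta$ has the prior above. The coordinates of $\theta$ are independent, with $\pi(\sigma_q^2)\propto1/\sigma_q^2$ and $\lambda_j^2\sim\mathrm{Gamma}(a_j,b_j)$ for fixed shapes $a_j>0$ and rates $b_j>0$.
\end{itemize}
Let $\Pi$ denote the posterior given $(X,Y)$, and let $\Pz$ and $\E$ refer to the true law of $Y$. Theorem~1 of \citet{Das} claims that these assumptions imply
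\begin{equation}\label{eq:claim}
\Pi(\|B-B_0\|_F>M\delta_N)\to0\quad\text{in $\Pz$-probability, for every fixed $M>0$.}\tag{C}
\end{equation}
\emph{Consistency} means the same statement with $\delta_N$ replaced by $1$.

The posterior exists almost surely when $P<N$ (Section~\ref{sec:post}), which covers our counterexamples and positive results. For $P\ge N$, both \eqref{eq:claim} and consistency presuppose its existence. In Theorem~\ref{thm:lower} we set $\Pi=0$ for any data at which it fails to exist.

\begin{theorem}[Lower bound on the posterior spread]\label{thm:lower}
Assume (A1)--(A3) and (A5), and put $\varepsilon_N=\min\{1,\sqrt{d/N}\}$. There is $c>0$, depending only on $\kappa,\kb,\slo,\shi,a_j,b_j$, such that
\[
\E\,\Pi(\|B-B_0\|_F\le c\,\varepsilon_N)\le 3e^{-d}+3Qe^{-N/16}.
\]
\end{theorem}

\begin{example}[Inconsistency under the original assumptions]\label{ex:main}
Let $P=1$ and $Q=N$. Let $X$ be a column of ones, $B_0=(1,0,\dots,0)$ and $\sigma_{0q}=1$. Then (A1)--(A3) hold with $\kappa=\kb=s=1$, and $\delta_N=\sqrt{\log N/N}$. However, $\varepsilon_N=1$, so the posterior mass within the \emph{fixed} distance $c$ of $B_0$ tends to zero. Hence \eqref{eq:claim} fails for every $M$, however large. The same happens for $P=Q=\lceil\sqrt N\rceil$, $G=I$ and $s=1$.
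\end{example}

The upper bound uses the following condition, which \citet{Das} give as a way to satisfy the lower inequality in (A1):
\begin{equation}\label{eq:full}
\lambda_{\min}(G)\ge\kappa.\tag{A1$^+$}
\end{equation}

\begin{theorem}[Posterior contraction at the sharp rate]\label{thm:upper}
Assume (A1)--(A3), (A5), \eqref{eq:full} and $d=o(N)$. For every $M_N\to\infty$,
\[
\E\,\Pi\big(\|B-B_0\|_F>M_N\sqrt{d/N}\big)\to0.
\]
\end{theorem}

\begin{theorem}[Range of validity of the claimed theorem]\label{thm:iff}
Assume (A1)--(A3) and (A5).
\begin{itemize}
\item[(i)] \eqref{eq:claim} requires $d=o(s\log d)$, and consistency requires $d=o(N)$.
\item[(ii)] Under \eqref{eq:full}, each of these necessary conditions is also sufficient.
\item[(iii)] If $\log P=O(Q)$, then \eqref{eq:claim} is equivalent to $d=o(s\log d)$ with no further assumption on the design.
\end{itemize}
\end{theorem}

Condition \eqref{eq:full} cannot simply be dropped from (ii); see Remark~\ref{rem:rank}.

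\section{Discussion}\label{sec:disc}
With fixed Gamma hyperpriors, the spread of the B-MASTER posterior is governed by the total number of coefficients. Sparsity of $B_0$ does not improve its order. Statement \eqref{eq:claim} can hold only when the fraction $s/d$ of nonzero entries is much larger than $1/\log d$. The conclusions are the same if $Z_\theta$ is omitted from the posterior, or if one studies the distribution targeted by the published Gibbs updates (Remark~\ref{rem:variants}).

Example~\ref{ex:main} also locates an error in the original argument. The sieve used there is
\[
\Big\{B:\ \max_{p,q}|\beta_{pq}|\lesssim\log d,\ \ \sum_p\|\beta_{p\cdot}\|_2\lesssim s\log d\Big\},
\]
and its metric entropy at radius $\delta_N$ is said to be $O(s\log d)$. In the example this set eventually contains the unit ball of $\R^N$. By comparison of volumes, its entropy is at least $N\log(1/\delta_N)$, whereas $s\log d=\log N$.

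The misspecification result of \citet{Das}, as stated in their main text (Theorem~2), includes independent Gaussian errors and is refuted by the same example. Their selection result (Theorem~4) is deduced from \eqref{eq:claim}, so that proof no longer stands. Our results concern the full posterior in Frobenius norm. They do not assess selection by marginal credible intervals or the empirical findings. For sparse contraction rates under other priors, see \citet{CSV}, and for multivariate responses \citet{ZG} and \citet{SD}.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section*{Notation}
\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$y_q,\ \beta_q,\ \Delta_q$ & Column $q$ of $Y$, $B$, $\Delta$\\
$S_q=\|y_q-X\beta_q\|^2$ & Residual sum of squares at $B$\\
$\|\Delta\|_t^2=\sum_qt_q\|\Delta_q\|^2$ & Weighted Frobenius norm of a matrix with $Q$ columns\\
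$\Lambda=b_1\lambda_1^2+b_2\lambda_2^2$ & Size of the penalty parameters\\
$H$ & Orthogonal projection onto the column space of $X$\\
$V=\|HE\|_F^2$ & Squared norm of the projected noise\\
\hline
\end{tabular}
\end{center}

\section{Full Posterior}\label{sec:post}
Our reference measure is
\[
d\nu=dB\,\prod_q\frac{dt_q}{t_q}\prod_j\frac{d\lambda_j}{\lambda_j}.
\]
It is unchanged when a coordinate of $\theta$ is multiplied by a positive constant. The posterior density with respect to $\nu$ is proportional to
\begin{equation}\label{eq:f}
f(B,\theta)=Z_\theta^{-1}e^{-J_\theta(B)}\;\lambda_1^{2a_1}\lambda_2^{2a_2}e^{-\Lambda}\;\prod_q t_q^{N/2}e^{-t_qS_q/2}.
\end{equation}
If $P<N$, then almost surely $S_q\ge R_q:=\|(I-H)e_q\|^2>0$ for all $B$ and $q$. Replacing $S_q$ by $R_q$ and integrating out $B$ leaves a product of finite Gamma integrals. So the posterior exists.

\section{Theoretical results and proofs}\label{sec:proofs}
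Assumptions (A1)--(A3) and (A5) are in force throughout. We first record two elementary facts.

Since $s\ge1$, each diagonal entry of $G$ is at least $\kappa$. Since $G$ has rank at most $N$, we get $\kappa P\le\operatorname{tr}G\le\kb N$. Thus
\begin{equation}\label{eq:P}
P\le(\kb/\kappa)N.
\end{equation}

Next, let $\mathcal E$ be the event that $\slo^2N/2\le\|e_q\|^2\le2\shi^2N$ for all $q$. Chernoff's inequality bounds the probabilities of $\{\chi_N^2<N/2\}$ and $\{\chi_N^2>2N\}$ by $(\sqrt e/2)^{N/2}$ and $(2/e)^{N/2}$, respectively. Also, $V/\shi^2$ is stochastically at most $\chi_d^2$, and $e^{\chi_d^2/4}$ has mean $2^{d/2}$. Therefore
\begin{equation}\label{eq:noise}
\Pz(\mathcal E^c)\le2Qe^{-N/16},\qquad \E V\le\shi^2d,\qquad \Pz(V>6\shi^2d)\le e^{-d}.
\end{equation}

The next two lemmas hold for all data at which the posterior exists.

\begin{lemma}[Rescaling inequality]\label{lem:map}
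Let $\phi$ be an invertible affine map of the parameter space that multiplies $\nu$ by a constant $D$. If $D\,f(\phi(x))\ge Kf(x)$ for all $x$ in a measurable set $A$, where $K>0$, then $\Pi(A)\le1/K$.
\end{lemma}
\begin{proof}
$\int f\,d\nu\ge\int_{\phi(A)}f\,d\nu=D\int_Af\circ\phi\,d\nu\ge K\int_Af\,d\nu$.
\end{proof}

Put $m=d+2a_1+2a_2$, and define the constants
\[
u_0=3(1+2a_1+2a_2),\qquad T=16(1+\kb/\kappa)/\slo^2,\qquad L=\sqrt{T/b_1}+\sqrt{1/b_2}.
\]
Note that $u_0\ge3$ and $m\le u_0d/3$. Let
\[
\mathcal B=\{B:\min_qS_q\ge\slo^2N/4\},\qquad
\Theta_u=\{\theta:\max_qt_q\le T,\ \Lambda\le ud\}.
\]

\begin{lemma}[Control of the variances and penalties]\label{lem:scales}
For every $u\ge u_0$:
\begin{enumerate}
\item[(a)] $\Pi(B\in\mathcal B,\ \theta\notin\Theta_u)\le Qe^{-N/2}+e^{-ud/2}$;
\item[(b)] $\Pi(\min_qt_qS_q<N/4)\le Q\,2^me^{-N/5}$;
\item[(c)] $J_\theta(\Delta)\le L\sqrt u\,d\,\|\Delta\|_t$ for all $\theta\in\Theta_u$ and all $\Delta\in\R^{P\times Q}$.
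\end{enumerate}
\end{lemma}
\begin{proof}
Fix $q$ and write $\lambda=(\lambda_1,\lambda_2)$. Consider the following three maps $\theta\mapsto\theta'$, with $B$ held fixed. Each has $D=1$, and each satisfies $J_{\theta'}\le J_\theta$ by \eqref{eq:J}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lcl}
\hline
\text{Map}&Z_{\theta'}/Z_\theta\text{ is at most}&f(B,\theta')/f(B,\theta)\text{ is at least}\\
\hline
t_q\mapsto t_q/2&2^P&2^{-N/2-P}\,e^{t_qS_q/4}\\
\lambda\mapsto\lambda/2&2^d&2^{-m}\,e^{3\Lambda/4}\\
(t_q,\lambda)\mapsto(2t_q,\lambda/2)&2^d&2^{N/2-m}\,e^{-t_qS_q/2}\\
\hline
\end{array}
\]
To check the middle column, note that $J_{\theta'}(B)\ge J_\theta(B')$. Here $B'$ is $B$ with column $q$ halved for the first map, and $B'=B/2$ for the other two. Substituting $B'$ in the integral defining $Z_{\theta'}$ gives the stated bounds. The last column then follows from \eqref{eq:f}.

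(a) If $B\in\mathcal B$ and $t_q>T$, then $t_qS_q>4(N+P)$ by \eqref{eq:P}, so the first ratio is at least $e^{N/2}$. If $\Lambda>ud$, the second ratio is at least $e^{ud/2}$, because $2^m\le e^{ud/4}$. Apply Lemma~\ref{lem:map} to these $Q+1$ events and add.

(b) If $t_qS_q<N/4$, the third ratio is at least $2^{N/2-m}e^{-N/8}\ge2^{-m}e^{N/5}$. Apply Lemma~\ref{lem:map} and sum over $q$.

(c) The Cauchy--Schwarz inequality gives $J_\theta(\Delta)\le(\lambda_1\sqrt{Td}+\lambda_2\sqrt P)\|\Delta\|_t$. Now use $\lambda_j\le\sqrt{ud/b_j}$ and $P\le d$.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c\in(0,1]$ so small that
\begin{equation}\label{eq:c}
c\sqrt{\kb}\le\slo/5,\qquad
c\big(4T\kb+2T\shi\sqrt{6\kb}+2L\sqrt{u_0T}\big)\le\log3-1.
\end{equation}
Fix data in $\mathcal E\cap\{V\le6\shi^2d\}$. Write $\Delta=B-B_0$, and suppose $\|\Delta\|_F\le c\varepsilon_N$. Then
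\[
\|\Delta\|_F\le c,\qquad \|X\Delta\|_F\le c\sqrt{\kb\min(N,d)}.
\]
In particular $\sqrt{S_q}=\|e_q-X\Delta_q\|\ge(2^{-1/2}-1/5)\,\slo\sqrt N\ge\slo\sqrt N/2$, so $B\in\mathcal B$.

Suppose also that $\theta\in\Theta_{u_0}$, and apply the dilation $B\mapsto B_0+3\Delta$, which has $D=3^d$. The quantity $\frac12\sum_qt_qS_q$ increases by
\begin{align*}
\sum_qt_q\big(4\|X\Delta_q\|^2-2\langle He_q,X\Delta_q\rangle\big)
&\le T\big(4\|X\Delta\|_F^2+2\sqrt V\,\|X\Delta\|_F\big)\\
&\le c\big(4T\kb+2T\shi\sqrt{6\kb}\big)d.
\end{align*}
The penalty increases by at most $2J_\theta(\Delta)\le2cL\sqrt{u_0T}\,d$, by Lemma~\ref{lem:scales}(c). By \eqref{eq:c}, Lemma~\ref{lem:map} applies with $K=3^de^{-(\log3-1)d}=e^d$. Adding the bound of Lemma~\ref{lem:scales}(a) for $\theta\notin\Theta_{u_0}$, we obtain
\[
\Pi(\|\Delta\|_F\le c\varepsilon_N)\le e^{-d}+Qe^{-N/2}+e^{-u_0d/2}\le2e^{-d}+Qe^{-N/16}.
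\]
By \eqref{eq:noise}, the excluded data have probability at most $e^{-d}+2Qe^{-N/16}$.
\end{proof}

\subsection{Contraction theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $u\ge u_0$ and data in $\mathcal E\cap\{V\le ud\}$. By \eqref{eq:noise}, this event has probability at least $1-\shi^2/u-o(1)$. Below, $N$ exceeds a threshold that depends on $u$ but not on the data.

Let $\widehat B$ be the least squares estimator. Then
\[
\|X(\widehat B-B_0)\|_F^2=V,\qquad S_q=R_q+\|X(\beta_q-\widehat\beta_q)\|^2.
\]
Since $\|e_q\|^2-V\le R_q\le\|e_q\|^2$ and $d=o(N)$, we have $\slo^2N/4\le R_q\le2\shi^2N$. Hence every $B$ lies in $\mathcal B$. Put $W=\|X(B-\widehat B)\|_t^2$.

\emph{(i) Shrinking towards $\widehat B$.} Suppose $\theta\in\Theta_u$ and $W>ud$. The map $B\mapsto(B+\widehat B)/2$ has $D=2^{-d}$ and lowers $\frac12\sum_qt_qS_q$ by $3W/8$. By Lemma~\ref{lem:scales}(c) and \eqref{eq:full}, it raises the penalty by at most
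\[
\frac12J_\theta(B-\widehat B)\le\frac{L\sqrt u\,d}{2}\sqrt{\frac{W}{\kappa N}}
\le\frac L2\sqrt{\frac{d}{\kappa N}}\;W\le\frac W8.
\]
Lemma~\ref{lem:map} and $u\ge3$ now give
\[
\Pi(\theta\in\Theta_u,\ W>ud)\le(2e^{-u/4})^d\le2e^{-u/4}.
\]

\emph{(ii) Removing the weights.} Combine this with Lemma~\ref{lem:scales}(a) and (b), noting that $Q$ and $m$ are $o(N)$. Outside a set of posterior mass at most $2e^{-u/4}+e^{-u/2}+o(1)$, we have $W\le ud$ and $t_qS_q\ge N/4$ for all $q$. There
\[
t_qR_q\ge t_qS_q-W\ge N/8,\qquad\text{so}\qquad t_q\ge1/(16\shi^2).
\]
Consequently
\[
\sqrt{\kappa N}\,\|B-B_0\|_F\le\|X(B-\widehat B)\|_F+\sqrt V
\le4\shi\sqrt W+\sqrt V\le(4\shi+1)\sqrt{ud}.
\]
Since $M_N\to\infty$, it follows that
\[
\limsup_N\ \E\,\Pi\big(\|B-B_0\|_F>M_N\sqrt{d/N}\big)\le\shi^2/u+2e^{-u/4}+e^{-u/2}.
\]
Let $u\to\infty$.
\end{proof}

\subsection{Range of validity}
\begin{proof}[Proof of Theorem~\ref{thm:iff}]
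(i) By (A2), $\log Q=o(N)$. As $3e^{-2}<1/2$, the bound in Theorem~\ref{thm:lower} is eventually below $1/2$. So any radii $r_N$ with $\Pi(\|B-B_0\|_F\le r_N)\to1$ in probability satisfy $r_N>c\varepsilon_N$ for large $N$.

Under consistency, $r_N$ may be any positive constant. Thus $\varepsilon_N\to0$, that is, $d=o(N)$. Under \eqref{eq:claim}, we may take $r_N=M\delta_N$ for any $M>0$, so $\varepsilon_N=o(\delta_N)$. Since $\delta_N\to0$, this says $d=o(s\log d)$.

(ii) If $d=o(N)$, apply Theorem~\ref{thm:upper} with $M_N=M\sqrt{N/d}$. If $d=o(s\log d)$, then $d=o(N)$ by (A2), and we apply it with $M_N=M\sqrt{s\log d/d}$.

(iii) If $\log P=O(Q)$, then $Q/\log d$ is bounded away from zero. So $d=o(s\log d)$ gives $s/P=(s\log d/d)(Q/\log d)\to\infty$. Once $s\ge P$, (A1) applies to all matrices supported on one column, which yields \eqref{eq:full}. Now use (i) and (ii).
\end{proof}

The following remarks concern the scope of the theorems and are not used in their proofs.

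\begin{remark}[On the design condition]\label{rem:rank}
Take $Q=1$, $\sigma_{01}=1$, $s=s'=\lceil\log N\rceil$, $P=4s$ and $G=I-\mathbf1\mathbf1^\top/P$. By the Cauchy--Schwarz inequality, (A1) holds with $\kappa=1/2$ and $\kb=1$. So do (A2), (A3) and $d=o(s\log d)$.

Let $c$ satisfy \eqref{eq:c} and fix data in $\mathcal E$. As before, $\|\Delta\|_F\le c/d$ implies $B\in\mathcal B$. Triple only the component of $\Delta$ along $\mathbf1$. This map has $D=3$ and leaves $S_1$ unchanged, since $X\mathbf1=0$. For $\|\Delta\|_F\le c/d$ and $\theta\in\Theta_{u_0}$, it raises the penalty by at most $2cL\sqrt{u_0T}\le\log3-1$. Lemmas~\ref{lem:map} and~\ref{lem:scales}(a) give
\[
\E\,\Pi(\|\Delta\|_F\le c/d)\le e^{-1}+o(1).
\]
Here $\delta_N=o(1/d)$, so \eqref{eq:claim} fails.
\end{remark}

\begin{remark}[On other readings of the prior]\label{rem:variants}
The proof of the propriety lemma in \citet{Das} omits $Z_\theta^{-1}$ from the posterior. The last column of the table in Lemma~\ref{lem:scales} remains valid when $Z_\theta$ is replaced by $1$.

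The Gibbs updates in their Sections S1.4--S1.5 target a third density. Let $r_j$ be their shape constants, and write $b_j$ for their rate constants $\delta_j$. Put $k(v;x,\ell)=v^{-1/2}e^{-x/(2v)-\ell^2v/2}$. With respect to $\nu$ and Lebesgue measure on the latent $\tau_{pq}^2,\gamma_p^2$, the updates are the full conditionals of
\[
\lambda_1^{2d+2r_1}\lambda_2^{d+2r_2}e^{-\Lambda}\prod_qt_q^{(N+P)/2}e^{-t_qS_q/2}
\prod_{p,q}k(\tau_{pq}^2;t_q\beta_{pq}^2,\lambda_1)
\prod_pk\Big(\gamma_p^2;\sum_qt_q\beta_{pq}^2,\lambda_2\Big).
\]
Since $\int_0^\infty k(v;x,\ell)\,dv=\sqrt{2\pi}\,\ell^{-1}e^{-\ell\sqrt x}$, the marginal density of $(B,\theta)$ is proportional to
\[
e^{-\widetilde J_\theta(B)}\,\lambda_1^{d+2r_1}\lambda_2^{d-P+2r_2}e^{-\Lambda}\prod_qt_q^{(N+P)/2}e^{-t_qS_q/2},
\]
where $\widetilde J_\theta(B)=\lambda_1\sum_{p,q}\sqrt{t_q}\,|\beta_{pq}|+\lambda_2\sum_p(\sum_qt_q\beta_{pq}^2)^{1/2}$. None of the three maps in Lemma~\ref{lem:scales} increases this norm. The last column of the table and part (c) hold with
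\[
m=2d-P+2r_1+2r_2,\qquad u_0=6(1+r_1+r_2),\qquad L=b_1^{-1/2}+b_2^{-1/2}.
\]

Both variants are almost surely proper when $X$ has rank $P<N$: discard the penalty and evaluate the Gaussian and Gamma integrals. Beyond Lemma~\ref{lem:scales}, our proofs use only the Gaussian likelihood and the fact that the penalty is a norm. Theorems~\ref{thm:lower}--\ref{thm:iff} therefore hold for both variants.
\end{remark}

\begin{remark}[On the quantifier over $M$]
No choice of prior makes \eqref{eq:claim} a consequence of (A1)--(A3), as the two-point argument of \citet{LeCam} shows. Take $P=2$, $Q=1$, $G=I$ and $\sigma_{01}=1$, and let $B_0$ be either $(1,0)^\top$ or $(1+N^{-1/2},0)^\top$. The balls of radius $\delta_N/2$ about these points are disjoint. Under \eqref{eq:claim}, the event that the first ball has posterior mass above $1/2$ would have probability tending to $1$ under the first truth and to $0$ under the second. But the two laws of $Y$ are Gaussian with identity covariance and means at distance $1$. Their total variation distance is a constant less than $1$, a contradiction.
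\end{remark}

\end{document}
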